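\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\e{\mathrm{e}}
\def\dif{\mathrm{d}}
\def\mE{\mathbb E}
\def\mP{\mathbb P}
\def\mR{\mathbb R}
\def\mI{\mathbb I}
\def\cF{\mathcal F}
\def\cQ{\mathcal Q}
\def\cR{\mathcal R}
\def\cV{\mathcal V}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\Law{\mathrm{Law}}
\def\1{\mathbf 1}
\def\<{\langle}
\def\>{\rangle}
\def\geq{\geqslant}
\def\leq{\leqslant}
\allowdisplaybreaks

\begin{document}

\title{Sampling without regularity from an unknown proposal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it Keywords: \rm Sampling, diffusion process, adaptive importance sampling, query complexity}}

\begin{abstract}
Importance sampling requires no regularity of the target and has a dimension-free cost, provided that a good proposal is supplied. We prove that it is enough that a good proposal {\it exists}. Let $\pi$ be an arbitrary density on $\mR^d$ with $\int\pi^2/\nu\leq M$, where $\nu$ is an unknown member of a family of $\e^p$ smooth densities and satisfies a logarithmic Sobolev inequality with condition number $\kappa$. From one warm starting point, a sampler based on the diffusion process reaches total variation error $\delta$ with $\widetilde O(dp)(M/\delta)^{O(\kappa)}$ evaluations of the unnormalized density. The exponent $O(\kappa)$ is optimal. For Gaussian $\nu$ the running time is also polynomial in $d$, whereas random walk Metropolis can need $\exp(\Omega(\sqrt d))$ steps. The main reason is that a well-conditioned density which overlaps with another one must cover almost all of it. A proposal fitted to the modes found so far therefore covers the modes not yet found.
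\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Background}

Let $\rho:\mR^d\to[0,\infty)$ be an integrable Borel function that can be evaluated at any point. We wish to sample from the probability density $\pi\propto\rho$.

Zhang \cite{Zh24} proposed to do this by solving the probability flow ODE of a diffusion model, with a drift computed by Monte Carlo integration. The method has two attractive features: $\rho$ may be discontinuous and multimodal, and the particle error bound \cite[Theorem 4.2]{Zh24} does not contain $d$. However, the particles come from a fixed proposal, the uniform law on a known ball, and the bound is proportional to the supremum of the target relative to that proposal. This supremum is typically exponential in $d$. The funnel experiment in \cite[Section 4]{Zh24} shows the effect. The samples deteriorate as $d$ grows, and they recover when the shape of the target is built into the algorithm by hand.

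The same difficulty is shared by all importance sampling methods. With a {\it known} proposal $\nu$, a number of evaluations proportional to
$$
\cR(\pi|\nu):=\int_{\mR^d}\frac{\pi(x)^2}{\nu(x)}\dif x
$$
suffices at any fixed accuracy, whatever the dimension and the regularity of $\pi$ (see \cite{APSS17,CD18}). In high dimension the hard part is to find $\nu$. Adaptive methods fit a proposal to the samples obtained so far, and their familiar danger is that a mode which has not been seen is never proposed.

This leads to the following question. {\it Suppose that some member of a model family is a good proposal, but we are not told which. Can we still sample at a cost polynomial in $d$, with no regularity assumption on $\pi$?} We show that the answer is yes, and we determine the order of the exponent that must be paid.

\subsection{Main results}

A density $\nu$ satisfies the logarithmic Sobolev inequality LSI$(c)$ if
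$$
\KL(\mu|\nu)\leq\frac c2\int|\nabla\log(\mu/\nu)|^2\dif\mu
$$
for all smooth positive densities $\mu$. We identify densities with measures, and $|\cdot|$ and $\|\cdot\|$ are the Euclidean and operator norms. The letter $C$ denotes universal constants, which may change from line to line. For given numbers $L>0$, $\kappa\geq1$ and $M\geq2$, we assume:
\begin{enumerate}[{\bf (H)}]
\item There is a smooth density $\nu\propto\e^{-V_*}$, unknown to the sampler, such that
$$
\sup_x\|\nabla^2V_*(x)\|\leq L,\qquad \nu\mbox{ satisfies LSI}(\kappa/L),\qquad \cR(\pi|\nu)\leq M.
$$
The sampler receives one random point $X_0$ with $\Law(X_0)\leq M\pi$.
\end{enumerate}
The smoothness and the functional inequality concern only $\nu$, and no lower bound on $\pi/\nu$ is imposed. For example, $\pi$ may be $\nu$ conditioned on any Borel set of measure at least $1/M$. This set may have many components separated by regions where $\rho=0$, and the law of $X_0$ may miss most of them.

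\begin{theorem}\label{Th1}
Assume {\bf (H)} and let $\delta\in(0,\frac12]$, $p\geq1$. Let $\cV$ be a known family of at most $\e^p$ smooth functions $V$ with $\sup_x\|\nabla^2V(x)\|\leq L$. Suppose that $V_*\in\cV$, or more generally that
\begin{align}\label{App}
\min_{V\in\cV}\int|\nabla V-\nabla V_*|^2\dif\nu\leq Ld^{-2}(\delta/M)^{C\kappa}.
\end{align}
\begin{enumerate}[(i)]
\item With at most $dp\log^3(2dp)\,(M/\delta)^{C\kappa}$ evaluations of $\rho$, Algorithm 2 below returns a point $X$ such that
$$
\|\Law(X)-\pi\|_\TV\leq\delta.
$$
\item With at most $d^Cp\log(2p)\,(M/\delta)^{C\kappa}$ evaluations, it returns a point $X$ such that
\begin{align}\label{Ind}
\mE\|\Law(X|X_0)-\pi\|_\TV\leq\delta.
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}\rm
For a family that depends in a Lipschitz way on finitely many bounded parameters, a grid satisfies \eqref{App}. Then $p$ is the number of parameters, up to a factor $\kappa$ and logarithms. Part (ii) is a statement about generation from data: one data point $X_0\sim\pi$ and evaluations of $\rho$ produce a new sample that is almost independent of $X_0$.
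\end{remark}

Theorem \ref{Th1} counts evaluations of $\rho$. The algorithm also performs maximum likelihood fits over $\cV$, whose running time depends on the family. In the next two cases the fit is explicit, and the bounds hold for the running time in real arithmetic as well.

\begin{theorem}\label{Th2}
Assume {\bf (H)} and let $\delta\in(0,\frac12]$.
\begin{enumerate}[(i)]
\item If $\nu$ is Gaussian with unknown mean and covariance, then \eqref{Ind} is achieved at cost $d^C(M/\delta)^{C\kappa}$.
\item If nothing more is known about $\nu$, then \eqref{Ind} is achieved at cost
$$
d^C\exp\big(C\lambda+Cd^{1/3}\lambda^{2/3}\big),\qquad\lambda:=\kappa\log(M/\delta).
$$
\end{enumerate}
\end{theorem}

The exponent $C\kappa$ cannot be improved beyond the value of $C$, and random walk Metropolis does not achieve any of these bounds.

\begin{theorem}\label{Th3}
\begin{enumerate}[(i)]
\item Let $\kappa\geq16$, $M\geq4\sqrt\kappa$, $\delta\leq10^{-3}$ and $d\geq\kappa\log(M/\delta)$. There is a family of $2^d$ Gaussian densities with the following property. Every algorithm that samples within total variation $\delta$, whenever {\bf (H)} holds with $\nu$ in this family, needs at least $(M/\delta)^{\kappa/16}-1$ evaluations in the worst case.
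\item Consider $T$ steps of random walk Metropolis with any prescribed symmetric increment laws. There is an instance of {\bf (H)} with $\nu=N(0,\mI_d)$, $\kappa=1$ and $M=4$ on which its total variation error is at least $\frac12-16T\e^{-\sqrt d}$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Some starting information is necessary, since otherwise a compactly supported target could be translated away from all queries. The point $X_0$ can come from annealing. If $\pi^0$ can be sampled, $\pi^{j-1}\leq M\pi^j$ and each $\pi^j$ has a proposal as above, then the theorems apply successively and the errors add. We do not know whether the cost in Theorem \ref{Th2} (ii) can be made polynomial in $d$.
\end{remark}

Here is the idea of the sampler. We repeatedly add Gaussian noise to the current point and resample from the posterior. If the noise is as large as the smoothness of $\nu$ allows, this chain crosses the gaps of $\pi$ in a number of steps independent of $d$. At such a noise level, however, posterior sampling is again a high-dimensional problem without regularity. To solve it we add the noise gradually. At very small noise the posterior has an explicit Gaussian proposal, and we refit the proposal after each small increase of the noise.

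New modes enter the posterior as the noise grows, and earlier samples give no warning of them. But each fitted proposal overlaps with the posterior of $\nu$. By Theorem \ref{ThD} it must then cover that posterior, and hence every significant mode of the posterior of $\pi$. In particular the errors of successive fits do not accumulate.

\subsection{Related works}

Polynomial bounds for sampling usually assume a functional inequality for the target itself, often together with smoothness; see \cite{CCSW22} and the recent work \cite{GYH26}. The classical way to allow rough targets is a two-sided bound $|\log(\pi/\nu)|\leq A$, at a cost exponential in $A$ \cite{HS87,AK91,BLNR15}. For optimization, Mangoubi and Vishnoi \cite{MV18} also allow a small multiplicative error in the potential. These conditions do not allow $\pi$ to vanish where $\nu$ is positive. Weak Poincar\'e inequalities handle targets that are very close to a well-behaved law in total variation \cite{HMRW24}, and initialization from data handles multimodal targets when the samples represent all modes \cite{KLV24}. Theorem \ref{Th3} (ii) shows the obstacle that local chains meet under {\bf (H)}.

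Diffusion samplers with a Monte Carlo drift are studied in \cite{HDMZ24,GNGD24,HRT24,Zh24}. The general guarantee of \cite{HRT24}, which uses only function values, is exponential in $d$. When the particles are fixed, such a sampler ends at their weighted empirical measure; see \cite{RHO26} for the Schr\"odinger--F\"ollmer process. Alternating between annealing and refitting is a standard practical device \cite{RK04,AMD21}. Convergence rates for optimized adaptive importance samplers are given in \cite{AM21}, and Beh, Shadmi and Simatos \cite{BSS23} analyze Gaussian cross-entropy schemes in high dimension for a known Gaussian base measure. To our knowledge, Theorems \ref{Th1} and \ref{Th2} (i) are the first bounds polynomial in $d$ for targets restricted only by the existence of an unknown good proposal.

Several tools are borrowed. The outer chain is the proximal sampler of Lee, Shen and Tian \cite{LST21}, and the posteriors form Eldan's stochastic localization \cite{El13}. Lemma \ref{Le1} combines the transport identity of Cordero-Erausquin \cite{CE02} with Caffarelli's contraction theorem. For Gaussian densities, estimates in the spirit of Theorem \ref{ThD} appear in truncated statistics \cite{DGTZ18}. The gradient bound in Lemma \ref{Le2} is a form of the dimension-free Harnack inequality \cite{Wa97}. Lemma \ref{Le3} uses conductance for large sets \cite{LS93}, correlated sampling \cite{KT02} and the entropy method for random walks \cite{BDKY15}. The likelihood argument in Section 3 is classical (cf. \cite{WS95}).

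\subsection{Organization}

Section 2 proves the covering theorem and analyzes the sampler for a general fitting rule. Section 3 treats maximum likelihood over a family and proves Theorem \ref{Th1}. Section 4 treats Gaussian fits and proves Theorem \ref{Th2}. The lower bounds are proved in Section 5.

\section{Proofs of main estimates}

After rescaling $\mR^d$, we assume from now on that $L=1$. We use the following standard facts (see \cite[Chapter 5]{BGL14}). If $-\nabla^2\log\mu\succeq\alpha\mI_d$ with $\alpha>0$, then $\mu$ satisfies LSI$(1/\alpha)$. If $\mu$ satisfies LSI$(c)$, then it satisfies the Poincar\'e inequality with constant $c$, and
\begin{align}\label{Her}
\int\e^{t(\varphi-\int\varphi\dif\mu)}\dif\mu\leq\e^{ct^2/2},\qquad t\in\mR,
\end{align}
for every $1$-Lipschitz $\varphi$. Writing $m(\mu)$ for the mean, we deduce that for any density $\mu'$,
\begin{align}\label{Mom}
|m(\mu')-m(\mu)|^2\leq2c\,\KL(\mu'|\mu),\qquad\int|x-m(\mu)|^2\dif\mu'\leq4cd\sqrt{\cR(\mu'|\mu)}.
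\end{align}
The first bound follows from \eqref{Her} by entropy duality. The second is the Cauchy--Schwarz inequality, since each centered coordinate has fourth moment at most $16c^2$ under $\mu$.

For a density $\mu$, $s>0$ and $y\in\mR^d$, define the probability density
$$
\mu_{s,y}(x)\propto\mu(x)\exp\big(\<y,x\>-s|x|^2/2\big).
$$
It is the law of $X\sim\mu$ given $sX+\sqrt s\,\xi=y$, where $\xi\sim N(0,\mI_d)$ is independent of $X$. (The drift in \cite{Zh24} at $(t,x)$ is determined by its mean for $s=t^2/(1-t)^2$ and $y=tx/(1-t)^2$.) Similarly, for $s\geq3$ and $\|\nabla^2V\|\leq1$, let $g^V_{s,y}$ be the density proportional to $\exp(-V(x)+\<y,x\>-s|x|^2/2)$. The densities $q=g^V_{s,y}$, including $\nu_{s,y}=g^{V_*}_{s,y}$, satisfy
\begin{align}\label{Hes}
(s-1)\mI_d\preceq-\nabla^2\log q\preceq(s+1)\mI_d.
\end{align}

\subsection{Overlap implies covering}

We measure the overlap of two densities by
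$$
B(\mu,q):=-\log\int\sqrt{\mu q}\,\dif x.
$$
Jensen's inequality gives $2B(\mu,q)\leq\KL(\mu|q)$.

We recall Caffarelli's theorem \cite{Ca00} (see \cite{CP23} for this form). If $\e^{-F}$ and $\e^{-G}$ are smooth densities with $\nabla^2F\preceq\beta\mI_d$ and $\nabla^2G\succeq\alpha\mI_d$, then the Brenier map from $\e^{-F}$ to $\e^{-G}$ is $\sqrt{\beta/\alpha}$-Lipschitz.

\begin{lemma}\label{Le1}
Let $\mu=\e^{-F}$ and $\mu'=\e^{-G}$ be smooth densities such that $\nabla^2F$ and $\nabla^2G$ lie between positive multiples of $\mI_d$. If $\nabla^2F\preceq\beta\mI_d$ and $\nabla^2G\succeq\alpha\mI_d$ with $0<\alpha\leq\beta$, then
$$
\KL(\mu'|\mu)\leq(\beta/\alpha)\,\KL(\mu|\mu').
$$
\end{lemma}
\begin{proof}
Let $S$ be the Brenier map from $\mu$ to $\mu'$. By Caffarelli's theorem, $S$ is bi-Lipschitz and the eigenvalues $\lambda_i$ of $\nabla S$ lie in $(0,\sqrt{\beta/\alpha}]$ almost everywhere. Put
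$$
D_F(z,x):=F(z)-F(x)-\<\nabla F(x),z-x\>,\qquad\chi(r):=r-1-\log r.
$$
We have $\mu=\mu'(S)\det\nabla S$, and integration by parts gives $\int\<\nabla F,S-x\>\dif\mu=\int\sum_i(\lambda_i-1)\dif\mu$. Hence
$$
\KL(\mu'|\mu)=\int\big[F(S)-F-\log\det\nabla S\big]\dif\mu=\int\Big[D_F(S(x),x)+\sum_i\chi(\lambda_i)\Big]\dif\mu.
$$
The same identity for $S^{-1}$ reads
$$
\KL(\mu|\mu')=\int\Big[D_G(x,S(x))+\sum_i\chi(1/\lambda_i)\Big]\dif\mu.
$$
We compare the integrands. First, $D_F(S(x),x)\leq\frac\beta2|S(x)-x|^2\leq\frac\beta\alpha D_G(x,S(x))$. Second,
$$
\chi(\lambda)=\int_1^\lambda\frac{r-1}r\dif r\leq\max(1,\lambda)\int_1^\lambda\frac{r-1}{r^2}\dif r=\max(1,\lambda)\chi(1/\lambda).
$$
The lemma follows.
\end{proof}

The next theorem is the key point. Its constants do not depend on $d$, and the overlap may be arbitrarily small.

\begin{theorem}\label{ThD}
Let $\mu,q$ be smooth densities such that $-\nabla^2\log\mu$ and $-\nabla^2\log q$ lie between $\alpha\mI_d$ and $4\alpha\mI_d$ for some $\alpha>0$. Then
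$$
\int(\mu/q)^{1/6}\dif\mu\leq\e^{30B(\mu,q)}.
$$
\end{theorem}
\begin{proof}
Write $B=B(\mu,q)$. For $|t|<5/6$, let
$$
\psi(t):=\log\int\mu^{1/2+t}q^{1/2-t}\dif x,\qquad\mu^{(t)}:=\e^{-\psi(t)}\mu^{1/2+t}q^{1/2-t}.
$$
The matrix $-\nabla^2\log\mu^{(t)}$ is bounded, and it is at least $\min(1,\frac52-3|t|)\alpha\mI_d$. Thus $\psi$ is finite, smooth and convex, with $\psi(\pm\frac12)=0$ and $\psi(0)=-B$. Let $D(t):=\psi(t)-\psi(0)-t\psi'(0)$. Since $D(\pm\frac12)=B\mp\frac12\psi'(0)\geq0$, we have
$$
|\psi'(0)|\leq2B,\qquad D(\tfrac12)\leq2B.
$$
A direct calculation gives
$$
\KL(\mu^{(0)}|\mu^{(t)})=D(t),\qquad\KL(\mu^{(t)}|\mu^{(0)})=tD'(t)-D(t).
$$
For $t\in(0,\frac23]$, Lemma \ref{Le1} applies with the bounds $4\alpha$ and $\alpha/2$ and yields $tD'(t)\leq9D(t)$. So $t^{-9}D(t)$ is nonincreasing, and $D(\frac23)\leq(\frac43)^9D(\frac12)\leq28B$. Therefore $\psi(\frac23)\leq28B-B+\frac43B\leq30B$, which is the assertion.
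\end{proof}

\subsection{Adding noise and denoising}

Fix $s\geq3$. Let $P$ be the Markov kernel that, from $x$, draws $Y=sx+\sqrt s\,\xi$ and then $X'\sim\pi_{s,Y}$. If the initial point is $X\sim\pi$, then $X$ and $X'$ are conditionally i.i.d. given $Y$. Hence $P$ is self-adjoint and nonnegative on $L^2(\pi)$. For this stationary pair, put
$$
\cQ(A):=\mP(X\in A,\ X'\notin A).
$$

\begin{lemma}\label{Le2}
For $\eps\in(0,\frac12]$, let $\Phi:=(\eps/M)^{C\kappa s}$ with $C$ large enough. For every Borel set $A$,
\begin{align}\label{Con}
\min\{\pi(A),\pi(A^c)\}\leq\eps+\cQ(A)/\Phi.
\end{align}
\end{lemma}
\begin{proof}
It suffices to show that $\cQ(A)\geq\Phi$ when $\pi(A),\pi(A^c)\geq\eps$. Let $M_1:=2M/\eps$ and
$$
a:=\1_A\min\{1,\pi/(M_1\nu)\},\qquad h_A(y):=\int a\,\dif\nu_{s,y}.
$$
By Markov's inequality, $\pi(\pi>M_1\nu)\leq\eps/2$. Thus $\bar a:=\int a\,\dif\nu\geq\eps^2/(4M)$, and $0<h_A\leq1$.

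The gradient of $\log h_A$ at $y$ is the difference of the means of $a\nu_{s,y}/h_A(y)$ and $\nu_{s,y}$. The relative entropy of the first density with respect to the second is at most $-\log h_A(y)$. By \eqref{Mom} and \eqref{Hes},
$$
|\nabla\log h_A|^2\leq\frac2{s-1}\log\frac1{h_A}.
$$
So $\varphi:=\sqrt{1-\log h_A}$ is $s^{-1/2}$-Lipschitz.

Let $Y^*:=sX^*+\sqrt s\,\xi$ with $X^*\sim\nu$. Applying \eqref{Her} to $\xi$ and then to $X^*$, we see that each tail of $\varphi(Y^*)-\mE\varphi(Y^*)$ at distance $r$ has probability at most $\e^{-r^2/(4\kappa s)}$. Since $\mE h_A(Y^*)=\bar a$, we have $\mP(h_A(Y^*)\geq\bar a/2)\geq\bar a/2$. With $\ell:=\log(2/\bar a)$, the lower tail bound therefore gives
$$
\mE\varphi(Y^*)\leq\sqrt{1+\ell}+2\sqrt{\kappa s\ell}.
$$
The upper tail bound now shows that $h_A(Y^*)\geq4\Phi$ with probability at least $3/4$. The same holds for $h_{A^c}$.

Let $f^*$ be the density of $Y^*$, and let $f_A(y)\dif y:=\mP(X\in A,Y\in\dif y)$. Since $\1_A\pi\geq a\nu$, we have $f_A\geq h_Af^*$, and likewise for $A^c$. Hence
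$$
\cQ(A)=\int\frac{f_Af_{A^c}}{f_A+f_{A^c}}\dif y\geq\frac12\mE\min\{h_A(Y^*),h_{A^c}(Y^*)\}\geq\Phi.\qedhere
$$
\end{proof}

\begin{lemma}\label{Le3}
For every integer $T\geq1$ and every law $\mu_0\leq M\pi$,
\begin{align}
\|\mu_0P^T-\pi\|_\TV&\leq M\eps+\Phi^{-1}\sqrt{M/T},\label{Mix1}\\
\int\|P^T(x,\cdot)-\pi\|_\TV\,\pi(\dif x)&\leq4\eps+4\Phi^{-1}\sqrt{s\kappa dM/T}.\label{Mix2}
\end{align}
\end{lemma}
\begin{proof}
{\it (Step 1).} The density $u$ of $\mu_0P^T$ with respect to $\pi$ takes values in $[0,M]$. By the spectral theorem,
$$
\tfrac12\mE|u(X)-u(X')|^2=\<u,u-Pu\>_{L^2(\pi)}\leq M\sup_{0\leq r\leq1}r^{2T}(1-r)\leq M/T.
$$
Let $c$ be a median of $u$. Applying \eqref{Con} to the level sets of $u$, we get
\begin{align*}
\|\mu_0P^T-\pi\|_\TV\leq\int|u-c|\dif\pi&=\int_0^M\min\{\pi(u>r),\pi(u\leq r)\}\dif r\\
&\leq M\eps+\frac{\mE|u(X)-u(X')|}{2\Phi}.
\end{align*}
This proves \eqref{Mix1}.

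{\it (Step 2).} For $t\geq1$, let $p_t(x,\cdot)$ be the density of $P^t(x,\cdot)$, and put
$$
\Delta(x,x'):=\|P^t(x,\cdot)-P^t(x',\cdot)\|_\TV.
$$
Take a Poisson process of points $(z,r,\tau)\in\mR^d\times(0,\infty)^2$ with Lebesgue intensity, and give its points independent fair signs. Each $x$ selects the point with the smallest $\tau$ among those with $r<p_t(x,z)$. Let $A$ be the set of $x$ whose selected point has a positive sign.

Two points $x,x'$ make the same selection with probability $(1-\Delta)/(1+\Delta)$, so $A$ separates them with probability $\Delta/(1+\Delta)$. We bound the left side of \eqref{Con} below by $\pi(A)\pi(A^c)$ and average over $A$. This gives
\begin{align}\label{Cut}
\int\|P^t(x,\cdot)-\pi\|_\TV\,\pi(\dif x)\leq\iint\Delta\,\dif\pi\,\dif\pi\leq4\eps+2\Phi^{-1}\mE\Delta(X,X').
\end{align}

{\it (Step 3).} Let $I_t$ be the mutual information between two states of the stationary chain that are $t$ steps apart. By the Gaussian channel bound and \eqref{Mom},
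$$
I_1\leq I(X;Y)\leq\tfrac s2\mE|X-m(\nu)|^2\leq2s\kappa dM.
$$
So there is $t\leq T$ with $I_t-I_{t+1}\leq2s\kappa dM/T$. Draw $Z\sim P^t(X',\cdot)$, so that $X,Y,X',Z$ is a Markov chain. By data processing,
$$
\mE\,\KL\big(P^t(X',\cdot)\,\big|\,\pi_{s,Y}P^t\big)=I(X';Z)-I(Y;Z)\leq I_t-I_{t+1}.
$$
The pairs $(X,Y)$ and $(X',Y)$ have the same law. The triangle and Pinsker inequalities thus give $\mE\Delta(X,X')\leq\sqrt{2(I_t-I_{t+1})}$. Since the left side of \eqref{Cut} is nonincreasing in $t$, we obtain \eqref{Mix2}.
\end{proof}

\subsection{Learning the proposal along the diffusion}

It remains to simulate one step of $P$. Fix $\eta\in(0,\frac18]$ and set
\begin{align}\label{Par}
H:=M/\eta^2,\qquad n:=\lceil2d\log(dH)\rceil,\qquad s_k:=s(1+1/d)^k,\quad0\leq k\leq n.
\end{align}
Note that $s_n\geq dH$. Given a point $X$ and independent standard normal vectors $\xi_k$, define
\begin{align}\label{Path}
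Y_0:=sX+\sqrt s\,\xi_0,\qquad Y_{k+1}:=Y_k+\frac{s_k}dX+\sqrt{\frac{s_k}d}\,\xi_{k+1}.
\end{align}
Read from $k=n$ down to $k=0$, the points $Y_k/s_k$ follow a Brownian motion started at $X$ and observed at the times $1/s_k$.

Write $\mP_\pi$ and $\mP_\nu$ for the law of this construction when $X\sim\pi$ and $X\sim\nu$. The conditional laws of $X$ given $\cF_k:=\sigma(Y_0,\dots,Y_k)$ are then
$$
\pi_k:=\pi_{s_k,Y_k}\qquad\mbox{and}\qquad\nu_k:=\nu_{s_k,Y_k},
$$
respectively. Let $q_n:=N(Y_n/s_n,\mI_d/s_n)$. Finally, let $V_0$ be a smooth function with
\begin{align}\label{V0}
\|\nabla^2V_0\|\leq1,\qquad\int|\nabla V_0-\nabla V_*|^2\dif\nu\leq1/H.
\end{align}
It is used only in Section 3; elsewhere one may take $V_0=V_*$.

\begin{lemma}\label{Le4}
There is an event $\Omega\in\cF_n$ with $\mP_\pi(\Omega)\geq1-5\eta$ on which, for all $k$,
$$
\cR(\pi_k|\nu_k)\leq H,\quad\cR(\nu_{k+1}|\nu_k)\leq H^C,\quad B(\nu_n,q_n)\leq1,\quad B(\nu_k,g^{V_0}_{s_k,Y_k})\leq1.
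$$
\end{lemma}
\begin{proof}
{\it (Step 1).} Let $\Lambda_k$ be the density of $\mP_\nu$ with respect to $\mP_\pi$ on $\cF_k$. Bayes' formula gives $\pi_k/\nu_k=\Lambda_k\pi/\nu$, so
$$
\cR(\pi_k|\nu_k)=\Lambda_k\,\mE_\pi\big[(\pi/\nu)(X)\,\big|\,\cF_k\big].
$$
The two factors are nonnegative $\mP_\pi$-martingales, with means $1$ and at most $M$. By Doob's inequality, the first bound holds for all $k$ outside an event of probability $2\eta$.

By the Cauchy--Schwarz inequality, $\mP_\pi(E)\leq\sqrt{M\mP_\nu(E)}$ for any event $E$. It is therefore enough to show that each of the other three bounds fails with $\mP_\nu$-probability at most $1/H$.

{\it (Step 2).} Fix $k<n$, and put $h:=s_k/d$, $m:=m(\nu_k)$ and $v:=Y_{k+1}-Y_k-hm$. Then
$$
\nu_{k+1}(x)\propto\nu_k(x)\exp\big(\<v,x-m\>-h|x-m|^2/2\big).
$$
By the Jensen and Poincar\'e inequalities, the right side has integral at least $\e^{-hd/(2(s_k-1))}\geq\e^{-1}$. Together with \eqref{Her}, this gives
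$$
\cR(\nu_{k+1}|\nu_k)\leq\exp\big(2+4|v|^2/s_k\big).
$$
Under $\mP_\nu$ and given $\cF_k$, we have $v=h(X-m)+\sqrt h\,\xi_{k+1}$ with $X\sim\nu_k$. Thus the conditional mean of $|v|^2$ is at most $3s_k$. Since $h^2/(s_k-1)+h\leq3s_k/d$, \eqref{Her} yields
$$
\mP_\nu\big(|v|^2/s_k>6+12u/d\big)\leq\e^{-u},\qquad u>0.
$$
Take $u=\log(nH)$ and sum over $k$. As $n\leq3d^2H$, we have $u/d\leq C\log H$, and the second bound follows.

{\it (Step 3).} The logarithmic Sobolev inequality for $q_n$ gives
$$
2B(\nu_n,q_n)\leq\frac1{2s_n}\int|\nabla V_*|^2\dif\nu_n.
$$
The integral has $\mP_\nu$-mean $\int|\nabla V_*|^2\dif\nu=\int\Delta V_*\,\dif\nu\leq d$. Since $s_n\geq dH$, the third bound follows from Markov's inequality. In the same way,
$$
2B(\nu_k,g^{V_0}_{s_k,Y_k})\leq\frac1{2(s_k-1)}\int|\nabla V_0-\nabla V_*|^2\dif\nu_k.
$$
The last integral is a $\mP_\nu$-martingale with mean at most $1/H$, and Doob's inequality proves the fourth bound.
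\end{proof}

To {\it resample $\mu$ from $q$ with $J$ points} means the following. Draw $z_1,\dots,z_J$ independently from $q$, and return $z_j$ with probability proportional to $w_j:=\mu(z_j)/q(z_j)$, or return $z_1$ if all weights vanish. This requires $\mu$ only up to a constant factor.

\begin{lemma}\label{Le5}
Suppose that $q>0$, $\mu(\mu>Rq)\leq\eta$ and $\e^{-J\eta^2/(2R)}\leq\eta'\leq\eta$. Then the resampled point $Z$ satisfies $\|\Law(Z)-\mu\|_\TV\leq4\eta$. Moreover, there is an event $E$ with $\mP(E^c)\leq\eta'$ and $\Law(Z|E)\leq2\mu$.
\end{lemma}
\begin{proof}
The variable $w':=\min(w_1,R)$ has mean at least $1-\eta$ and second moment at most $R$. Hence $\mE\e^{-tw'}\leq\exp(-t(1-\eta)+t^2R/2)$ for $t>0$. By Chernoff's bound with $t=\eta/R$, the event $E:=\{\sum_jw_j\geq(1-2\eta)J\}$ has $\mP(E^c)\leq\eta'$. For any Borel set $A$,
$$
\mP(Z\in A,\ E)\leq\frac{\mE\sum_jw_j\1_A(z_j)}{(1-2\eta)J}=\frac{\mu(A)}{1-2\eta}.
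$$
Both assertions follow because $\eta\leq1/8$.
\end{proof}

A {\it fitting rule of size $N$} takes $(s_k,Y_k)$ and $N$ points, and returns a smooth density $q$ that satisfies \eqref{Hes} with $s_k$ in place of $s$. For $b\geq1$, we call the rule {\it $b$-accurate} if the following holds for every path in $\Omega$ and every $k$:
\begin{enumerate}[{\bf (F)}]
\item If the $N$ points are i.i.d. from a density $\mu$ with $\cR(\mu|\nu_k)\leq4H$, then $B(\nu_k,q)\leq b$ with probability at least $1-\eta/n$.
\end{enumerate}
This asks only for some overlap with $\nu_k$. The density $\mu$ may occupy a small part of $\nu_k$, so $\nu_k$ itself need not be identifiable from the points.

\medskip
\noindent\rule{\linewidth}{1pt}

{\bf Algorithm 1.} One step of adding noise and denoising

\noindent\rule{\linewidth}{0.8pt}
\begin{enumerate}[1.]
\item {\bf Data}: A point $X$, parameters $s,\eta,J$, and a fitting rule of size $N$.
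\item {\bf Initial values}: Generate $Y_0,\dots,Y_n$ by \eqref{Path}. Set $q_n=N(Y_n/s_n,\mI_d/s_n)$.
\item {\bf For} $k=n-1$ {\bf down to} $1$
\begin{itemize}
\item Independently $N$ times, resample $\pi_k(x)\propto\rho(x)\e^{\<Y_k,x\>-s_k|x|^2/2}$ from $q_{k+1}$ with $J$ points.
\item Apply the fitting rule to the $N$ results to obtain $q_k$.
\end{itemize}
\item {\bf Output}: Resample $\pi_0$ from $q_1$ with $J$ points.
\end{enumerate}
\noindent\rule{\linewidth}{1pt}
\medskip

\begin{theorem}\label{ThA}
Assume {\bf (H)}, and let the fitting rule be $b$-accurate. Take $J=\lceil(H\e^b)^C\log(nN/\eta)\rceil$ with $C$ large enough. Then Algorithm 1 makes at most $nNJ$ evaluations of $\rho$, and its transition kernel $\widehat P$ satisfies
$$
\int\|\widehat P(x,\cdot)-P(x,\cdot)\|_\TV\,\pi(\dif x)\leq11\eta.
$$
\end{theorem}
\begin{proof}
Fix a path in $\Omega$. Suppose that $B(\nu_{k+1},q_{k+1})\leq b$, which is true for $k=n-1$. Write $q=q_{k+1}$. Applying H\"older's inequality with exponents $2,4,4$ to
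$$
\sqrt{q\nu_{k+1}}=(q\nu_k)^{1/4}\,q^{1/4}\,(\nu_{k+1}^2/\nu_k)^{1/4},
$$
we obtain
$$
B(\nu_k,q)\leq2b+\tfrac12\log\cR(\nu_{k+1}|\nu_k)\leq2b+C\log H=:b'.
$$
Since $s_{k+1}+1\leq4(s_k-1)$, Theorem \ref{ThD} applies to $\nu_k$ and $q$ with $\alpha=s_k-1$. By the Markov and Cauchy--Schwarz inequalities, for all $R_1,R_2>0$,
\begin{align*}
\pi_k(\pi_k>R_1R_2q)&\leq\pi_k(\pi_k>R_1\nu_k)+\pi_k(\nu_k>R_2q)\\
&\leq H/R_1+\big(H\e^{30b'}R_2^{-1/6}\big)^{1/2}.
\end{align*}
The right side equals $\eta$ for $R_1=2H/\eta$ and $R_2=(4H\e^{30b'}/\eta^2)^6$, and then $R_1R_2\leq(H\e^b)^C$. By the choice of $J$, Lemma \ref{Le5} applies to $\pi_k$ and $q$ with $\eta'=\eta/(nN)$.

Let $k\geq1$. With probability at least $1-\eta/n$, the event $E$ of that lemma occurs in all $N$ repetitions. Conditionally on this, the results are i.i.d. with a law $\mu\leq2\pi_k$, so that $\cR(\mu|\nu_k)\leq4H$. By {\bf (F)}, we get $B(\nu_k,q_k)\leq b$ except with a further probability $\eta/n$. The bound $b$ is thus restored at each stage.

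By induction, $B(\nu_1,q_1)\leq b$ with probability at least $1-2\eta$. In that case Lemma \ref{Le5} shows that the output is within $4\eta$ of $\pi_0=\pi_{s,Y_0}$. Given any path in $\Omega$, the law of the output is therefore within $6\eta$ of $\pi_{s,Y_0}$. Adding $\mP_\pi(\Omega^c)\leq5\eta$ finishes the proof.
\end{proof}

\section{Application to sampling with a family of proposals}

The full sampler iterates Algorithm 1.

\medskip
\noindent\rule{\linewidth}{1pt}

{\bf Algorithm 2.} Sampling from an unknown proposal

\noindent\rule{\linewidth}{0.8pt}
\begin{enumerate}[1.]
\item {\bf Data}: The point $X_0$, numbers $\kappa,M,\delta$ and $s\geq3$, and a fitting rule.
\item {\bf Parameters}: Let $\eps=\delta/(16M)$, and take $\Phi$ from Lemma \ref{Le2}. Choose $T=T_1$ or $T=T_2$, where
$$
T_1:=\lceil16M/(\delta\Phi)^2\rceil,\qquad T_2:=\lceil256s\kappa dM^3/(\delta\Phi)^2\rceil.
$$
Let $\eta=\delta/(22MT)$, and take $J$ from Theorem \ref{ThA}.
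\item {\bf For} $t=1$ {\bf to} $T$: apply Algorithm 1 to $X_{t-1}$ to obtain $X_t$.
\item {\bf Output}: $X=X_T$.
\end{enumerate}
\noindent\rule{\linewidth}{1pt}
\medskip

With these parameters, $T\leq H$ and
\begin{align}\label{HH}
H\leq(M/\delta)^{C\kappa s}\ \mbox{ if }T=T_1,\qquad H\leq d^2(M/\delta)^{C\kappa s}\ \mbox{ if }T=T_2.
\end{align}

\begin{lemma}\label{Le6}
Assume {\bf (H)}, and let the fitting rule be $b$-accurate of size $N$. Then Algorithm 2 makes at most
\begin{align}\label{Cost}
nN(H\e^b)^C\log(nN/\eta)
\end{align}
evaluations. If $T=T_1$, then $\|\Law(X)-\pi\|_\TV\leq\delta$. If $T=T_2$, then \eqref{Ind} holds.
\end{lemma}
\begin{proof}
Run the exact chain $P$ from the same point $X_0$. Its law is at most $M\pi$ at every step. Couple the two chains optimally for as long as they agree. By Theorem \ref{ThA}, they separate within $T$ steps with probability at most $11\eta MT=\delta/2$. The exact chain has error at most $\delta/2$: use \eqref{Mix1} for $T_1$, and \eqref{Mix2} multiplied by $M$ for $T_2$. The number of evaluations is at most $TnNJ$.
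\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
Take $s=3$. By \eqref{App} and \eqref{HH}, some $V_0\in\cV$ satisfies \eqref{V0}. We use the maximum likelihood rule of size $N:=\lceil p+\log(n/\eta)\rceil$. Given $Z_1,\dots,Z_N$, it returns a density $g\in\{g^V_{s_k,Y_k}:V\in\cV\}$ that maximizes $\prod_ig(Z_i)$. This uses no evaluation of $\rho$.

Let us verify {\bf (F)}. Fix a path in $\Omega$ and $\mu$ with $\cR(\mu|\nu_k)\leq4H$, and put $g_0:=g^{V_0}_{s_k,Y_k}$. By Lemma \ref{Le4} and Theorem \ref{ThD}, $\int(\nu_k/g_0)^{1/6}\dif\nu_k\leq\e^{30}$. For any candidate $g$, the Cauchy--Schwarz and H\"older inequalities give
\begin{align*}
\int(g/g_0)^{1/16}\dif\mu&\leq(4H)^{1/2}\Big(\int(g/\nu_k)^{1/8}(\nu_k/g_0)^{1/8}\dif\nu_k\Big)^{1/2}\\
&\leq(4H)^{1/2}\Big(\int(g/\nu_k)^{1/2}\dif\nu_k\Big)^{1/8}\Big(\int(\nu_k/g_0)^{1/6}\dif\nu_k\Big)^{3/8}\\
&\leq(4H)^{1/2}\e^{12-B(\nu_k,g)/8}.
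\end{align*}
This is at most $\e^{-1}$ if $B(\nu_k,g)>b:=4\log(4H)+104$. For such $g$, Markov's inequality yields
$$
\mP\Big(\prod_ig(Z_i)\geq\prod_ig_0(Z_i)\Big)\leq\e^{-N}.
$$
The rule therefore selects one of these densities with probability at most $\e^{p-N}\leq\eta/n$, so it is $b$-accurate.

Finally, $\e^b\leq H^C$, $n\leq3d\log(dH)$ and $N\leq Cp\log(dH)$. Hence \eqref{Cost} is at most
$$
dp\log^2(2d)\log(2dp)\,H^C.
$$
Both parts of the theorem now follow from Lemma \ref{Le6} and \eqref{HH}.
\end{proof}

\section{Application to sampling with Gaussian proposals}

In this section all fitted proposals are Gaussian. Apart from evaluating $\rho$, the sampler then only draws Gaussian vectors, computes weights, and forms sample means and covariance matrices, which it diagonalizes. Its running time exceeds the number of evaluations by a factor polynomial in $d$.

\begin{proof}[Proof of Theorem \ref{Th2}]
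In both parts we take $T=T_2$ and $N=\lceil(dH)^C\rceil$ with $C$ large enough. Note that $n/\eta\leq3d^2H^2$. To verify {\bf (F)}, fix $\mu$ with $\cR(\mu|\nu_k)\leq4H$.

(i) Take $s=3$. The density $\nu_k$ is Gaussian, and the eigenvalues of its covariance lie in $[(s_k+1)^{-1},s_k^{-1}]$. Let $q$ maximize the likelihood among all such Gaussians. Its mean is the sample mean $\widehat m$. By von Neumann's trace inequality, its covariance is the sample covariance with eigenvalues clipped to this interval.

For the analysis, use affine coordinates in which $\nu_k=N(0,\mI_d)$. Then
$$
u(x):=\log\frac{q(x)}{\nu_k(x)}=\tfrac12\<x,Ax\>+\<v,x\>+\mbox{const},\qquad\|A\|\leq1,\quad|v|\leq2|\widehat m|.
$$
The sample average of $u$ is nonnegative, because $\nu_k$ is a candidate. By the Cauchy--Schwarz inequality, $\int|x|^4\dif\mu\leq Cd^2\sqrt H$. Chebyshev's inequality then shows that, with probability at least $1-\eta/n$, the first and second sample moments are within $(CdH)^{-1}$ of those of $\mu$, in the Euclidean and Hilbert--Schmidt norms. On this event $\int u\,\dif\mu\geq-1$. By the Jensen and Cauchy--Schwarz inequalities,
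$$
\e^{-1/4}\leq\int(q/\nu_k)^{1/4}\dif\mu\leq\big(4H\e^{-B(\nu_k,q)}\big)^{1/2}.
$$
So the rule is $b$-accurate with $b=1+\log(4H)$. The cost \eqref{Cost} is at most $(dH)^C$, and \eqref{HH} gives the assertion.

(ii) Let $s\geq3$ be arbitrary, and use the rule $q:=N(\widehat m,\mI_d/s_k)$. Since $\nabla\log\nu_k$ has mean zero under $\nu_k$,
$$
\nabla\log(q/\nu_k)=\nabla V_*-\int\nabla V_*\,\dif\nu_k+s_k\big(\widehat m-m(\nu_k)\big).
$$
The logarithmic Sobolev inequality for $q$ and the Poincar\'e inequality for $\nu_k$ give
$$
2B(\nu_k,q)\leq\KL(\nu_k|q)\leq\frac d{2s_k(s_k-1)}+\frac{s_k}2|\widehat m-m(\nu_k)|^2.
$$
As $\KL(\mu|\nu_k)\leq\log(4H)$, the first bound in \eqref{Mom} gives $s_k|m(\mu)-m(\nu_k)|^2\leq3\log(4H)$. The second bound in \eqref{Mom} and Chebyshev's inequality give $s_k|\widehat m-m(\mu)|^2\leq1$ with probability at least $1-\eta/n$. So the rule is $b$-accurate with $b=d/s^2+C\log H$. By \eqref{HH} and \eqref{Cost}, the cost is at most
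$$
d^C\exp\big(Cs\lambda+Cd/s^2\big).
$$
It remains to choose $s=3+(d/\lambda)^{1/3}$.
\end{proof}

\section{Lower bounds}

Let $\gamma:=N(0,\mI_d)$, and let $\theta$ be uniformly distributed on $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality,
\begin{align}\label{Hoe}
\mP(\<x,\theta\>\geq t)\leq\exp\big(-t^2d/(2|x|^2)\big),\qquad x\neq0,\ t>0.
\end{align}

\begin{proof}[Proof of Theorem \ref{Th3}]
(i) The densities $\nu_\theta:=N(0,\mI_d+(\kappa-1)\theta\otimes\theta)$ have $L=1$ and satisfy LSI$(\kappa)$. Put $t:=\sqrt{\kappa\log(M/\delta)}$ and
$$
A_\theta:=\big\{x:\ t\leq\<x,\theta\>\leq t+\sqrt\kappa,\ \ |x-\<x,\theta\>\theta|^2\leq2d\big\}.
$$
Under $\nu_\theta$ the two conditions are independent, and the second has probability at least $1/2$. For $r\geq0$, the standard normal density on $[r,r+1]$ is at least $\e^{-r^2}/7$. Hence $\nu_\theta(A_\theta)\geq\delta/(14M)$. Define
$$
\rho=\pi_\theta:=(1-4\delta)\gamma+4\delta\,\nu_\theta(\cdot|A_\theta),\qquad X_0\sim\gamma.
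$$
Then $\gamma\leq2\pi_\theta$. Since $\cR(\gamma|\nu_\theta)=\kappa/\sqrt{2\kappa-1}\leq\sqrt\kappa$, we also have
$$
\cR(\pi_\theta|\nu_\theta)\leq2\sqrt\kappa+32\delta^2/\nu_\theta(A_\theta)\leq M/2+448\delta M\leq M.
$$
Thus {\bf (H)} holds.

Since $\log(M/\delta)\geq8$, we have $(t+\sqrt\kappa)^2\leq2t^2\leq2d$, and so $|x|^2\leq4d$ on $A_\theta$. By \eqref{Hoe}, any fixed point belongs to $A_\theta$ with probability at most $\e^{-t^2/8}=(M/\delta)^{-\kappa/8}$.

Consider an algorithm that makes at most $Q$ evaluations. Run it on the function $(1-4\delta)\gamma$, which does not depend on $\theta$. Unless one of its queries falls in $A_\theta$, this run coincides with the run on $\pi_\theta$. Averaged over $\theta$, its output on $\pi_\theta$ therefore belongs to $A_\theta$ with probability at most $(Q+1)(M/\delta)^{-\kappa/8}$. Accuracy $\delta$ requires this probability to be at least $3\delta$. Consequently,
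$$
Q+1\geq3\delta(M/\delta)^{\kappa/8}\geq(M/\delta)^{\kappa/8-1}\geq(M/\delta)^{\kappa/16}.
$$

(ii) Now let $\pi_\theta$ be $\gamma$ conditioned on $\{|\<x,\theta\>|\geq1\}$, and let $X_0$ have the law $\gamma$ conditioned on $\{\<x,\theta\>\geq1\}$. Then $\pi_\theta\leq4\gamma$ and $\Law(X_0)\leq2\pi_\theta$, so {\bf (H)} holds. The law of the chain remains below $2\pi_\theta$ at every step.

A move by an increment $v$ can change the sign of $\<x,\theta\>$ only if $|\<v,\theta\>|\geq2$. Moreover,
$$
\int\min\{\gamma(x),\gamma(x+v)\}\dif x\leq\int\sqrt{\gamma(x)\gamma(x+v)}\,\dif x=\e^{-|v|^2/8}.
$$
So a given step changes the sign with probability at most $8\mE[\1_{|\<v,\theta\>|\geq2}\,\e^{-|v|^2/8}]$. By \eqref{Hoe}, the average of this bound over $\theta$ is at most
$$
16\sup_{r>0}\exp\Big(-\frac{2d}r-\frac r8\Big)=16\e^{-\sqrt d}.
$$
For some $\theta$, the chain therefore reaches $\{\<x,\theta\>\leq-1\}$ within $T$ steps with probability at most $16T\e^{-\sqrt d}$. This set has $\pi_\theta$-measure $1/2$, which proves the theorem.
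\end{proof}

\end{document}
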